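\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\title{Beyond ratios: absolute intensities of order flows \\ under an arbitrary common baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the ratio model of Muni Toke and Yoshida, the order flows of a limit order book share an unspecified baseline intensity. Taking ratios removes this baseline, but also every effect of the covariates that is common to all flows. We show that such absolute effects can be recovered at the parametric rate, without smoothness, stationarity or mixing of the baseline, provided that the baseline does not react instantaneously to the orders. The type of each order serves as a randomized instrument. For repeated measurements we obtain a dichotomy. If the types of past orders can influence every combination of the covariates, directly or through the timing of later orders, the parametric rate is attainable near an open dense set of baseline laws. Otherwise it is attainable near none. The same criterion determines when the ratio estimator is efficient, and shows that it can be strictly improved. Finally, we estimate the branching ratio of the symmetric buy-sell Hawkes process at the parametric rate under an arbitrary exogenous baseline, whenever self- and cross-excitation differ.
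\end{abstract}

\section{Introduction}

The rate at which orders reach a limit order book reflects two kinds of causes. Some are observed, such as the imbalance, the spread and the recent trades. Others form an unobserved background of news and seasonality, which moves on all time scales. To know whether a signal speeds up trading, or how much activity the market generates by itself, one has to separate the two. This is difficult because the observed signals are themselves driven by the background.

One approach is to model the background. The debate on the branching ratio of financial Hawkes processes shows how much the conclusions then depend on the chosen model, see \cite{HBB}, \cite{FS}, \cite{LC} and \cite{WWS}. \cite{Petrillo} proves that the obstacle can be absolute: a univariate Hawkes process with exponential kernel has the same law as a process with no excitation and a random baseline. \cite{JL} obtain generic local identification from third-order cumulants in dimensions two and three when the latent signal is stationary, and a limit theory for estimators when it belongs to a parametric family.

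The other approach is to eliminate the background. \cite{MTY} assume that all flows share one unspecified multiplicative baseline and work with ratios of intensities; \cite{MTY2} extend the method to marked processes. Only differences between the responses of the flows are then estimated. One learns that a signal favors buying over selling, but not whether it stimulates buyers or deters sellers. The same loss occurs in models of relational events, where common effects are studied by giving the baseline a parametric or smooth form (\cite{KMP}, \cite{LJVW}).

In this work we show that the baseline can be left unspecified without this loss. Given that an order occurs, its type is drawn with probabilities that are free of the baseline. The surprise in this draw moves the covariates, but it cannot move an exogenous baseline. Each order is therefore a small randomized experiment, and the activity that follows it reveals the absolute responses. We turn this observation into an explicit $\sqrt T$-consistent estimator. We then prove that there is no other source of information on these responses at this rate, which leads to a characterization of the effects that can be estimated. To our knowledge, these are the first results of this kind for the ratio model.

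Several ingredients have precedents. Centering a treatment by its conditional probability and correlating it with a corrected outcome is the principle of G-estimation (\cite{RMN}, \cite{Robins}). Dividing by the parametric factor to isolate a multiplicative heterogeneity is due to \cite{Chamberlain} and \cite{Wooldridge}. \cite{Bonhomme} and \cite{BDG} characterize the moment conditions of panel models that are free of a time-invariant heterogeneity, whereas ours is an arbitrary function of time. \cite{JCD} and \cite{Mogensen} develop instrumental methods for point processes when a separate instrument is observed. Here the instrument comes from the order flow itself.

Section \ref{sec:model} describes the model. Section \ref{sec:est} constructs the estimator on a single trajectory and states the dichotomy for repeated measurements. Section \ref{sec:eff} deals with the efficiency of the ratio estimator, and Section \ref{sec:hawkes} with Hawkes processes. All proofs are gathered in the appendix.

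\section{Model description}
\label{sec:model}

Let $\mathbb I=\{0,\ldots,\bar i\}$ and let $N^i$, $i\in\mathbb I$, be counting processes without common jumps. Put $N=\sum_iN^i$, and let $\tau_k$ and $i_k$ be the time and the type of the $k$-th order. With respect to a filtration $(\mathcal F_t)$, the intensity of $N^i$ is
\begin{equation}
\lambda^i(t)=\lambda_0(t)\exp\big(\theta^i\cdot X(t)+\gamma\cdot Y(t)\big),\qquad \theta^0=0.
\label{eq:model}
\end{equation}
The covariate vectors $X$ and $Y$ are observed and predictable. The baseline $\lambda_0\geq0$ is predictable and unobserved. The parameter $\vartheta=(\theta,\gamma)$ ranges over a product of two compact convex sets, and the true value $\vartheta^*$ is interior. For $Y=X$ this is the model of \cite{MTY}: the relative responses are the $\theta^i$ and the absolute responses are the $\theta^i+\gamma$. Write $\lambda^i=\lambda_0Sr^i$, where
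\begin{equation}
S(t,\vartheta)=e^{\gamma\cdot Y(t)}\sum_{j\in\mathbb I}e^{\theta^j\cdot X(t)},
\qquad
r^i(t,\theta)=\frac{e^{\theta^i\cdot X(t)}}{\sum_{j\in\mathbb I}e^{\theta^j\cdot X(t)}}.
\end{equation}
An omitted parameter is always the true one. The \emph{ratio estimator} $\hat\theta_T$ maximizes
\begin{equation}
\mathbb H_T(\theta)=\sum_{\tau_k\leq T}\log r^{i_k}(\tau_k,\theta).
\end{equation}

The parameter $\gamma$ is absent from $\mathbb H_T$. Moreover, the pairs $(\gamma,\lambda_0)$ and $(\gamma+z,\lambda_0e^{-z\cdot Y})$ give the same intensities. So $\gamma$ is not identified if every predictable baseline is allowed. Even with deterministic baselines, maximizing the likelihood of the observed path over all functions $\lambda_0$ leaves nothing that depends on $\gamma$. As in the examples of \cite{RR}, we need a method that uses the randomization and not only the likelihood.

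Suppose that $\int_t^{t+\delta}\lambda_0(s)ds$ is $\mathcal F_t$-measurable for all $t$. This holds if the baseline is exogenous, meaning that its whole path is $\mathcal F_0$-measurable. Since $dN_t/S(t)$ has compensator $\lambda_0(t)dt$, we have, for bounded predictable $h^i$ and under suitable integrability,
\begin{equation}
E\bigg[\sum_{\tau_k\leq T}\Big(h^{i_k}(\tau_k)-\sum_{i\in\mathbb I}r^i(\tau_k)h^i(\tau_k)\Big)\int_{(\tau_k,\tau_k+\delta]}\frac{dN_t}{S(t)}\bigg]=0.
\label{eq:basic}
\end{equation}
Indeed, the integral may be replaced by $\int_{\tau_k}^{\tau_k+\delta}\lambda_0(t)dt$, which is known before the type $i_k$ is drawn, and the first factor is centered under this draw. Equation \eqref{eq:basic} involves $\gamma$ but not $\lambda_0$.

\section{Estimation of absolute responses}
\label{sec:est}

We consider two sampling schemes. In the first one, a single trajectory is observed and the dynamics of the covariates is left unspecified. In the second one, independent trading days are observed and we characterize what can be estimated.

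\subsection{Case of a single trajectory}

Let $Y^i(t)$, $i\in\mathbb I$, be observed predictable processes, where $Y^i(t)$ stands for the value that $Y$ would take just after an order of type $i$ at time $t$. These values are known for the sign of the last trade, for Hawkes covariates, and for functions of the book when the type of an order specifies its price and size. Between two orders, $Y$ may depend on the baseline and on unmodeled events. The surprise caused by the $k$-th order is
\begin{equation}
\xi_k(\theta)=Y^{i_k}(\tau_k)-\sum_{i\in\mathbb I}r^i(\tau_k,\theta)Y^i(\tau_k).
\end{equation}
Given $\delta>0$ and observations on $[0,T+\delta]$, let $\hat\gamma_T$ minimize $\gamma\mapsto|\mathbb U_T(\hat\theta_T,\gamma)|$, where
\begin{equation}
\mathbb U_T(\vartheta)=\sum_{\tau_k\leq T}\xi_k(\theta)\sum_{\tau_k<\tau_l\leq\tau_k+\delta}\frac1{S(\tau_l,\vartheta)}.
\end{equation}
Put $\hat\vartheta_T=(\hat\theta_T,\hat\gamma_T)$. We say that a property holds \emph{with high probability} if its probability tends to one as $T\to\infty$. Our conditions are the following.
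\begin{description}
\item{\textbf{[A1]}} The processes $X$, $Y$ and $Y^i$ are bounded. For some constant $K$, the averages $T^{-1}\int_0^T\lambda_0(t)^5dt$, $T\geq1$, are at most $K$ in expectation and with high probability.
\item{\textbf{[A2]}} There is $\delta_0>0$ such that, for every $t$, the path of $\lambda_0$ up to time $t+\delta_0$ is $\mathcal F_t$-measurable.
\item{\textbf{[A3]}} For some $\kappa>0$, the smallest eigenvalues of $-\partial_\theta^2\mathbb H_T(\theta^*)$ and of $\sum_{\tau_k\leq T}\xi_k\xi_k^\top$ exceed $\kappa T$ with high probability.
\item{\textbf{[A4]}} There is a function $\varepsilon$ with $\varepsilon(0+)=0$ such that, for each $\delta\in(0,\delta_0]$, with high probability,
\begin{equation}
\sum_{\tau_k\leq T}\ \sup_{0<v\leq\delta}\big|Y(\tau_k+v)-Y^{i_k}(\tau_k)\big|^2\leq\varepsilon(\delta)T.
\end{equation}
\end{description}
Condition [A2] is the structural assumption that we add to the ratio model. It lets the baseline react to the order flow in any way, with any positive delay. As seen above, $\delta_0=0$ cannot be allowed. Conditions [A3] and [A4] involve observed processes only. If $Y(\tau_k+)=Y^{i_k}(\tau_k)$, then [A4] follows from [A1] and [A2] when $Y$ is uniformly Lipschitz between orders, and also when the model is stationary and ergodic (see Appendix \ref{app:single}). By the latter we mean that the processes and the filtration are defined on $\mathbb R$ and compatible with an ergodic flow.

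Let $\psi_k(\vartheta)$ be the $k$-th summand of $\Psi_T=(\partial_\theta\mathbb H_T,\mathbb U_T)$, and put
\begin{equation}
\hat J_T=-\frac1T\partial_\vartheta\Psi_T(\hat\vartheta_T),
\qquad
\hat\Omega_T=\frac1T\sum_{\substack{\tau_k,\tau_l\leq T\\|\tau_k-\tau_l|\leq\delta}}\psi_k(\hat\vartheta_T)\psi_l(\hat\vartheta_T)^\top.
\end{equation}

\begin{theorem}
\label{thm:single}
Under $[A1]$--$[A4]$, there is $\delta_1\in(0,\delta_0]$ such that the following holds for every fixed $\delta\in(0,\delta_1]$.
\begin{description}
\item[(i)] $\sqrt T(\hat\vartheta_T-\vartheta^*)=O_P(1)$.
\item[(ii)] If the model is also stationary and ergodic, then $\hat J_T$ and $\hat\Omega_T$ converge in probability to constant matrices $J$ and $\Omega$, with $J$ invertible, and
\begin{equation}
\sqrt T(\hat\vartheta_T-\vartheta^*)\to^d\mathcal N\big(0,J^{-1}\Omega J^{-\top}\big).
\end{equation}
\end{description}
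\end{theorem}

The window $\delta$ does not shrink, and the baseline may oscillate freely inside it. The bound $\delta\leq\delta_1$ only serves to make the estimating equation identify $\gamma$ globally.

\begin{example}
Does recent buying accelerate trading on both sides? Take two types, $X=1$ and $Y=H/(1+H)$, where $H(t)=\int_0^{t-}e^{-(t-s)}dN^1_s$. The ratios are constant and carry no information on the question. A regression of activity on $Y$ is confounded, because $Y$ is large during bursts of the baseline.

Let $\lambda_0$ be any deterministic function satisfying [A1] with $\liminf T^{-1}\int_0^T\lambda_0>0$. Condition [A2] is trivial, and [A4] holds since $Y$ is Lipschitz between orders. Compensating twice gives $\sum_{\tau_k\leq T}H(\tau_k)\leq C\int_0^T\lambda_0^2+o_P(T)$. With high probability, $H(\tau_k)$ is thus below a constant for a number of orders proportional to $T$, which gives [A3]. Hence $\hat\gamma_T$ is $\sqrt T$-consistent for every such baseline.
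\end{example}

\subsection{Repeated measurements}

Theorem \ref{thm:single} uses an immediate impact of the types on $Y$. The impact could also be delayed or indirect, and one may wonder whether a different method could do without it. We now answer this question.

We observe $T$ independent and identically distributed days, each identified with $[0,1]$. Each day starts with the draw of a pair $(W,\lambda_0)$ from an unknown law $Q$. The variable $W$ takes values in a Polish space and is observed; it may contain the initial book or the path of an external signal. The baseline is unobserved and belongs to
\begin{equation}
\mathcal L=\{\lambda:[0,1]\to[\underline\lambda,\overline\lambda]\text{ measurable}\},\qquad 0<\underline\lambda<\overline\lambda<\infty,
\end{equation}
which we equip with the $L^1$ distance. Given $(W,\lambda_0)$, orders follow Equation \eqref{eq:model}. The observation is a \emph{history} $\omega=(w;(t_1,i_1),\ldots,(t_n,i_n))$ with $0<t_1<\cdots<t_n<1$, and $\omega_k$ denotes its restriction to the first $k$ orders.

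Let $\mathcal Q$ be the set of laws $Q$ with a given $W$-marginal $\pi$, equipped with the total variation distance. Null sets of histories refer to the measure $\nu$ which, for each $n$, is the product of $\pi$, Lebesgue measure on the times and counting measure on the types. Let $\Delta(\theta)=\sum_{k\leq n}\partial_\theta\log r^{i_k}(t_k,\theta)$ and $\Gamma_Q=E[\Delta\Delta^\top]$.
\begin{description}
\item{\textbf{[C1]}} $X(t)$ and $Y(t)$ are known bounded measurable functions of $t$, $W$ and the orders before $t$.
\item{\textbf{[C2]}} $\Gamma_Q$ is positive definite.
\end{description}
Condition [C2] only says that the components of $X$ are linearly independent, and does not depend on $Q$. We call $\vartheta$ \emph{$\sqrt T$-estimable near $(\vartheta^*,Q)$} if this point has a neighborhood $\mathcal U$ such that
\begin{equation}
\limsup_{T\to\infty}\ \inf_{\tilde\vartheta_T}\ \sup_{(\vartheta,Q')\in\mathcal U}T\,E_{\vartheta,Q'}\big|\tilde\vartheta_T-\vartheta\big|^2<\infty,
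\label{eq:estimable}
\end{equation}
the infimum being over all estimators.

The criterion is expressed with three operators acting on functions $f$ of histories. If all orders of $\omega$ precede $v$, set
\begin{equation}
\mathsf P_vf(\omega)=\sum_{i\in\mathbb I}r^i(v)f\big(\omega,(v,i)\big),
\qquad
\mathsf A_vf(\omega)=S(v)\big(\mathsf P_vf(\omega)-f(\omega)\big),
\end{equation}
where $r^i(v)$ and $S(v)$ are computed from $\omega$. Thus $\mathsf P_v$ forces an order of random type at time $v$, and $\mathsf A_v$ is the generator of the order flow for a unit baseline. If $\omega$ has $n\geq1$ orders, set
\begin{equation}
\nabla f(\omega)=f(\omega)-\mathsf P_{t_n}f(\omega_{n-1}).
\end{equation}
The function $\nabla f$ vanishes exactly when $f$ does not depend on the type of the last order.

\begin{definition}
Let $g_t(\omega)$ be a bounded measurable function of $t$, $w$ and the orders before $t$. We call $g$ \emph{unreachable} if, for all $m\geq0$ and all choices $\mathsf B_j\in\{\mathsf P_{v_j},\mathsf A_{v_j}\}$,
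\begin{equation}
\nabla\,\mathsf B_1\cdots\mathsf B_m\,g_t(\omega)=0
\end{equation}
for almost all $(\omega,v_1,\ldots,v_m,t)$ with $n\geq1$ and $t_n<v_1<\cdots<v_m<t<1$. Otherwise $g$ is \emph{reachable}.
\end{definition}

In words, $g$ is reachable if the type of an order can affect it through some chain of later orders. This property depends on $\vartheta^*$ and on the form of the covariates, but not on the baseline.

To detect such chains, we extend Equation \eqref{eq:basic} to several subsequent orders. For a set $J$ of indices, let $t_J=(t_j)_{j\in J}$ and $S_J=\prod_{j\in J}S(t_j)$. For $k\geq1$, $l\geq0$ and a bounded measurable function $h(\omega_k,v_1,\ldots,v_l)$, define
\begin{equation}
F_h(\omega)=1_{\{n\geq k\}}\sum_{\substack{J\subset\{k+1,\ldots,n\}\\|J|=l}}\frac{\nabla h(\omega_k,t_J)}{S_J},
\label{eq:Fh}
\end{equation}
where $\nabla$ acts on $\omega_k$. We write $F_h(\omega,\vartheta)$ when $\nabla$ and $S$ are computed at $\vartheta$. Under $\vartheta$, this statistic is centered for every baseline.

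\begin{theorem}
\label{thm:dichotomy}
Under $[C1]$ and $[C2]$, there is an open dense set $\mathcal Q_0\subset\mathcal Q$ such that the following holds.
\begin{description}
\item[(i)] If $z\cdot Y$ is reachable for every $z\neq0$, then $\vartheta$ is $\sqrt T$-estimable near $(\vartheta^*,Q)$ for every $Q\in\mathcal Q_0$. The rate is attained by a moment estimator based on $\Delta$ and finitely many statistics $F_h$.
\item[(ii)] If $z\cdot Y$ is unreachable for some $z\neq0$, then there is no $Q\in\mathcal Q$ such that $\vartheta$ is $\sqrt T$-estimable near $(\vartheta^*,Q)$.
\end{description}
\end{theorem}

Functions of $(t,W)$ alone are unreachable, and so is every covariate when there is only one type of order. In the next examples there are two types, $W$ is trivial, and $\epsilon(t)\in\{-1,1\}$ is the sign of the last order before $t$, with $\epsilon(t)=0$ before the first order.

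\begin{example}
A reachable covariate need not depend on the types. Let $X=\epsilon$ and $Y(t)=f\big(\int_0^{t-}e^{-(t-s)}dN_s\big)$, with $f$ bounded and strictly increasing. Then $\gamma$ measures the self-excitation of total activity, and $S=e^{\gamma Y}(1+e^{\theta\epsilon})$. If $\theta^*=0$, the operators $\mathsf P_v$ and $\mathsf A_v$ preserve functions of the times alone, so $Y$ is unreachable. If $\theta^*\neq0$, then $\mathsf A_vY(t)$ equals $1+e^{\theta^*\epsilon(v)}$ multiplied by a positive function of the times, so $Y$ is reachable.
\end{example}

\begin{example}
The set $\mathcal Q_0$ cannot be replaced by $\mathcal Q$ in (i). Let $X=\epsilon$, $\theta^*\neq0$, $\gamma^*=0$, $a=\underline\lambda/\overline\lambda$ and
\[
Y(t)=a^{N_{t-}}\exp\Big((\overline\lambda-\underline\lambda)\int_0^t\big(1+e^{\theta^*\epsilon(s)}\big)ds\Big).
\]
This covariate is bounded and depends on the last type, so it is reachable. It is also the likelihood ratio process of the constant baseline $\underline\lambda$ against $\overline\lambda$. Hence at $Q=\delta_{\overline\lambda}$ the score for $\gamma$ is $(1-Y(1))/(1-a)$. Passing to $\gamma=s(1-a)$ and $Q_s=(1-s)\delta_{\overline\lambda}+s\delta_{\underline\lambda}$ leaves the density unchanged to first order in $s$. The two-point argument of Appendix \ref{app:main} then excludes \eqref{eq:estimable}.
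\end{example}

\section{Efficiency of the ratio estimator}
\label{sec:eff}

In the classical Cox model the partial likelihood is efficient (\cite{BHHW}). For repeated measurements, the ratio estimator has asymptotic variance $\Gamma_Q^{-1}$ (\cite{MTY}, Theorem 3.2), and one might expect this to be optimal too. However, $\theta$ also enters the factor $S$, about which the statistics $F_h$ are informative.

Let $\ell_u$ be the score of one day in the direction $u=(u_\theta,u_\gamma)$, with $Q$ fixed. Let $\mathcal T$ be the closure in $L^2$ of the nuisance scores $E[b(W,\lambda_0)\mid\omega]$, $b$ bounded. The efficient information is the quadratic form $I_Q[u]=\mathrm{dist}(\ell_u,\mathcal T)^2$, and the efficient information for $\theta$ is $\min_{u_\gamma}I_Q[u]$, see Chapter 25 of \cite{vdV}. We write $\Gamma_Q[u_\theta]=u_\theta^\top\Gamma_Qu_\theta$ and define
\begin{equation}
g^u_t=\partial_u\log S(t,\vartheta^*)=u_\gamma\cdot Y(t)+\sum_{i\neq0}r^i(t)\,u_\theta^i\cdot X(t),
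\qquad
\mathcal K=\{u:g^u\text{ is unreachable}\}.
\end{equation}
The set $\mathcal K$ is a linear space. We say that $Q$ has \emph{full support} if the conditional law of $\lambda_0$ given $W$ almost surely has support $\mathcal L$. Such laws are dense in $\mathcal Q$, since one may add a small mixture component.

\begin{theorem}
\label{thm:eff}
Assume $[C1]$ and $[C2]$, and let $Q\in\mathcal Q_0$ have full support.
\begin{description}
\item[(i)] $I_Q[u]\geq\Gamma_Q[u_\theta]$, with equality if and only if $u\in\mathcal K$.
\item[(ii)] The ratio estimator attains the information bound for $\theta$ if and only if for every $u_\theta$ there is $u_\gamma$ with $(u_\theta,u_\gamma)\in\mathcal K$.
\item[(iii)] If $\mathcal K=\{0\}$, the optimally weighted version of the estimator of Theorem \ref{thm:dichotomy} is asymptotically normal, and its asymptotic variance $V$ for $\theta$ is such that $\Gamma_Q^{-1}-V$ is positive definite.
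\end{description}
\end{theorem}

\begin{example}
Take two types and let $X=Y\in\{-1,0,1\}$ be the sign of the net flow $N^1_{t-}-N^0_{t-}$. Then $g^u=\varphi(X)$ with $\varphi(x)=x\big(u_\gamma+u_\theta/(1+e^{-\theta^*x})\big)$. If $g^u$ is unreachable, histories with one and two orders give $\varphi(-1)=\varphi(1)=\varphi(0)=0$. When $\theta^*\neq0$ this forces $u=0$, so the ratio estimator can be strictly improved.
\end{example}

\section{Hawkes processes with a common baseline}
\label{sec:hawkes}

The same principle applies when the baseline is additive, with differences in place of ratios. Consider buy and sell flows $N^\pm$ on $\mathbb R_+$, without common jumps, with intensities
\begin{equation}
\lambda^\pm(t)=\lambda_0(t)+\phi_s\star N^\pm(t)+\phi_c\star N^\mp(t),
\qquad f\star Z(t)=\int_0^{t-}f(t-v)\,dZ_v.
\label{eq:hawkes}
\end{equation}
The kernels $\phi_s$ and $\phi_c$ are nonnegative. We assume that $\phi:=\phi_s+\phi_c=\beta\cdot\mathsf e$ and $\chi:=\phi_s-\phi_c=\eta\cdot\mathsf e$, where $\mathsf e$ is a known vector of linearly independent functions in $L^1\cap L^\infty(\mathbb R_+)$. The branching ratio is $\|\phi\|_1=\beta\cdot\int\mathsf e$.
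\begin{description}
\item{\textbf{[H]}} $\|\phi\|_1<1$. The path of $\lambda_0$ is $\mathcal F_0$-measurable, $\sup_tE[\lambda_0(t)^p]<\infty$ for all $p\geq1$, and for some $\kappa>0$, $\int_0^T\lambda_0\geq\kappa T$ with high probability.
\end{description}
Put $N=N^++N^-$, $B=N^+-N^-$, $x=\mathsf e\star B$ and $y=\mathsf e\star N$. The net flow $B$ has drift $\eta\cdot x$, which is free of the baseline but says nothing about $\beta$. We use its innovation, weighted by this drift, as an instrument:
\begin{gather}
\hat\eta_T=\Big(\int_0^Txx^\top dt\Big)^{-1}\int_0^Tx\,dB,
\qquad
d\hat Z=(\hat\eta_T\cdot x)\big(dB-\hat\eta_T\cdot x\,dt\big),
\\
\hat\beta_T=\Big(\int_0^T(\mathsf e\star\hat Z)\,y^\top dt\Big)^{-1}\int_0^T(\mathsf e\star\hat Z)\,dN.
\end{gather}

\begin{theorem}
\label{thm:hawkes}
Assume $[H]$ and $\phi_s\neq\phi_c$. Then the estimators are well defined with high probability, and $\sqrt T(\hat\beta_T-\beta,\hat\eta_T-\eta)=O_P(1)$. In particular, $\hat\beta_T\cdot\int\mathsf e$ is a $\sqrt T$-consistent estimator of the branching ratio.
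\end{theorem}

The condition $\phi_s\neq\phi_c$ says that the intensity ratios are not identically $1/2$. It cannot be dropped. By Proposition 2.1 of \cite{Petrillo}, a stationary univariate Hawkes process with exponential kernel is a Cox process with a stationary intensity. Given the past of the process, this intensity has a Gamma law with fixed scale and with mean equal to the Hawkes intensity, so it has moments of all orders. Give the points independent fair signs and restrict them to $\mathbb R_+$. The resulting law has two representations \eqref{eq:hawkes} satisfying [H]. One has $\phi_s=\phi_c=0$. The other has $\phi_s=\phi_c\neq0$, the points before time $0$ being included in the baseline.

\section{Conclusion}

A common baseline allows more than the estimation of ratios. When it does not respond instantaneously to the orders, it turns their types into instruments, and absolute responses and branching ratios can be estimated at the parametric rate. For repeated measurements, reachability determines which responses can be so estimated and whether the ratio estimator is efficient. The positive part of this characterization is local and generic, whereas Theorems \ref{thm:single} and \ref{thm:hawkes} are global. We have determined the directions in which the efficient information exceeds that of the partial likelihood, but we have not constructed an estimator attaining the bound. This question remains open, and the method has still to be tested on market data.

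\appendix

\section{Mathematical proofs}

Let $\tilde N^i=N^i-\int_0^\cdot\lambda^i dt$ and $M=\sum_i\tilde N^i$. We shall use the following standard inequality (see \cite{MR}): for predictable $H$ and $p\geq2$,
\begin{equation}
E\Big|\int H\,d\tilde N^i\Big|^p\leq C_pE\Big(\int H^2\lambda^idt\Big)^{p/2}+C_pE\int|H|^p\lambda^idt.
\label{eq:novikov}
\end{equation}

\subsection{Proof of Theorem \ref{thm:single}}
\label{app:single}

Let $\delta\leq\delta_0$. Positive constants $c,C$ do not depend on $\delta$ or $T$, while $O$ and $O_P$ terms may depend on $\delta$. Sums over $k$ run over $0<\tau_k\leq T$. The processes $S$ and $r^i$ are bounded above and away from zero. Put
\[
\Lambda(t)=\int_t^{t+\delta}\lambda_0(s)ds,\qquad \bar Y=\sum_ir^iY^i,\qquad Z_T(t)=\sum_k\xi_k1_{\{\tau_k<t\leq\tau_k+\delta\}}.
\]
These processes are predictable, the first one by [A2]. By [A1] and \eqref{eq:novikov},
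\begin{equation}
E\int_0^{T+\delta}\Big(1+\lambda_0(t)+\Lambda(t)+N\big([t-2\delta,t+2\delta]\big)\Big)^5dt=O(T).
\label{eq:moments}
\end{equation}
Consequently every martingale term below has second moment $O(T)$. Also $E\sum_k(1+N((\tau_k,\tau_k+\delta]))=O(T)$, so all derivatives of $\mathbb H_T$ and $\mathbb U_T$ are $O_P(T)$, uniformly in $\vartheta$. The inequalities of H\"older and Jensen give $\int_0^T(\Lambda/\delta)^2\lambda_0\leq\int_0^{T+\delta}\lambda_0^3$. By compensation and [A1], we thus have with high probability
\begin{equation}
\sum_k\big(1+\Lambda(\tau_k)^2/\delta^2\big)\leq CT.
\label{eq:Lambda}
\end{equation}
Since $\sum_ir^i(Y^i-\bar Y)=0$,
\begin{equation}
\mathbb U_T(\vartheta^*)=\int_0^{T+\delta}\frac{Z_T}{S}\,dM+\sum_i\int_0^T\Lambda\,(Y^i-\bar Y)\,d\tilde N^i=O_P(\sqrt T).
\label{eq:Umart}
\end{equation}

For a unit vector $z$, and $\rho$ between $0$ and the diameter of the parameter set, let $q(y)=\int_0^{z\cdot y}e^{\rho x}dx$ and
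\[
R_T(\rho,z)=\sum_k(z\cdot\xi_k)\int_{(\tau_k,\tau_k+\delta]}q(Y(t))\frac{dN_t}{S(t)}.
\]
Then
\begin{equation}
z\cdot\big(\mathbb U_T(\theta^*,\gamma^*-\rho z)-\mathbb U_T(\vartheta^*)\big)=\rho R_T(\rho,z).
\label{eq:increment}
\end{equation}

\begin{lemma}
\label{lem:monotone}
There are $\delta_1,c_1>0$ such that, for each $\delta\leq\delta_1$, we have $\inf_{\rho,z}R_T(\rho,z)\geq c_1\delta T$ with high probability.
\end{lemma}

\begin{proof}
Fix $(\rho,z)$. Replacing $dN_t/S(t)$ by $\lambda_0(t)dt$ changes $R_T$ by a martingale term, which is $O_P(\sqrt T)$. Replacing next $Y(t)$ by $Y^{i_k}(\tau_k)$ changes it by at most $C\sqrt{\varepsilon(\delta)}\,\delta T$ with high probability, by the Cauchy--Schwarz inequality, \eqref{eq:Lambda} and [A4]. We are left with $\sum_k(z\cdot\xi_k)q(Y^{i_k}(\tau_k))\Lambda(\tau_k)$. Up to $O_P(\sqrt T)$, this equals its compensator
\[
\frac12\int_0^T\sum_{i,j}r^ir^j\big(z\cdot Y^i-z\cdot Y^j\big)\big(q(Y^i)-q(Y^j)\big)\Lambda\lambda_0S\,dt\ \geq\ c\int_0^Tf\Lambda\,dt,
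\]
where $f=\lambda_0S\sum_ir^i\big(z\cdot(Y^i-\bar Y)\big)^2\leq C\lambda_0$. Divide $[0,T]$ into $\lceil T/\delta\rceil$ intervals $I_j$ of length at most $\delta$. Then
\[
\int_0^Tf\Lambda\,dt\geq c\sum_j\iint_{s<t,\ s,t\in I_j}f(s)f(t)\,ds\,dt=\frac c2\sum_j\Big(\int_{I_j}f\Big)^2\geq\frac{c}{2\lceil T/\delta\rceil}\Big(\int_0^Tf\Big)^2.
\]
Now $\int_0^Tf$ is the compensator of $\sum_k(z\cdot\xi_k)^2$, so it exceeds $\kappa T/2$ with high probability by [A3]. Therefore $R_T(\rho,z)\geq(c\kappa^2-C\sqrt{\varepsilon(\delta)})\delta T$ with high probability. For small $\delta_1$ and $c_1$ this is at least $2c_1\delta T$.

The Lipschitz constant of $R_T$ in $(\rho,z)$ has expectation $O(T)$. By Markov's inequality, the oscillation of $R_T$ around the points of a fine enough finite net exceeds $c_1\delta T$ with a probability that is as small as we wish, uniformly in $T\geq1$. Applying the pointwise bound on the net concludes the proof.
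\end{proof}

\paragraph{Proof of (i).} The matrix $-\partial_\theta^2\mathbb H_T(\theta)$ is a sum of covariance matrices under the probabilities $r^i(\tau_k,\theta)$. These probabilities are at least $c\,r^i(\tau_k,\theta^*)$, so $-\partial_\theta^2\mathbb H_T(\theta)\geq-c\,\partial_\theta^2\mathbb H_T(\theta^*)$ for all $\theta$. The martingale $\partial_\theta\mathbb H_T(\theta^*)$ is $O_P(\sqrt T)$. With [A3], strong concavity gives $\hat\theta_T-\theta^*=O_P(T^{-1/2})$.

It follows that $\sup_\gamma|\mathbb U_T(\hat\theta_T,\gamma)-\mathbb U_T(\theta^*,\gamma)|=O_P(\sqrt T)$. By the definition of $\hat\gamma_T$ and \eqref{eq:Umart}, $\mathbb U_T(\theta^*,\hat\gamma_T)=O_P(\sqrt T)$. Lemma \ref{lem:monotone} and \eqref{eq:increment} give, with high probability,
\[
c_1\delta T|\hat\gamma_T-\gamma^*|\leq|\mathbb U_T(\theta^*,\hat\gamma_T)-\mathbb U_T(\vartheta^*)|=O_P(\sqrt T).
\]

\paragraph{Proof of (ii).} By the ergodic theorem, $-T^{-1}\partial_\vartheta\Psi_T(\vartheta^*)$ converges to a block triangular matrix $J$. Its first diagonal block is invertible by [A3]. The second one is invertible by Lemma \ref{lem:monotone}, since $-z^\top\partial_\gamma\mathbb U_T(\vartheta^*)z=R_T(0,z)$. The bound on second derivatives gives $\hat J_T\to^pJ$. With high probability, $\hat\vartheta_T$ is interior and $\partial_\gamma\mathbb U_T(\hat\vartheta_T)$ is invertible, so the first-order conditions give $\Psi_T(\hat\vartheta_T)=0$. Hence
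\[
\sqrt T(\hat\vartheta_T-\vartheta^*)=J^{-1}T^{-1/2}\Psi_T(\vartheta^*)+o_P(1).
\]
On $[\delta,T]$ the process $Z_T$ agrees with a stationary process. By \eqref{eq:Umart}, $\Psi_T(\vartheta^*)$ thus differs from $\sum_i\int_0^TH^id\tilde N^i$ by a term bounded in $L^2$, where the $H^i$ are stationary and $E[|H^i|^2\lambda^i]<\infty$. Stationarity gives the Lindeberg condition, and ergodicity gives the convergence of the bracket. By the martingale central limit theorem, $T^{-1/2}\Psi_T(\vartheta^*)\to^d\mathcal N(0,\Omega)$, with $\Omega=\lim T^{-1}E[\Psi_T\Psi_T^\top]$.

The process $\sum_{0<\tau_k<t-\delta}\psi_k$ is predictable. By the argument for \eqref{eq:basic}, pairs with $|\tau_k-\tau_l|>\delta$ therefore contribute zero to $E[\Psi_T\Psi_T^\top]$. The ergodic theorem shows that the sum over the other pairs, divided by $T$, tends to $\Omega$. By \eqref{eq:moments} this normalized sum has a Lipschitz constant $O_P(1)$ in $\vartheta$, so $\hat\Omega_T\to^p\Omega$. \qed

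\paragraph{Sufficient conditions for [A4].} Suppose that $Y(\tau_k+)=Y^{i_k}(\tau_k)$. In the stationary ergodic case, [A4] follows from the ergodic theorem and dominated convergence. If $Y$ is uniformly Lipschitz between orders, the sum in [A4] is at most
\[
C\sum_k\big(\delta^2+N((\tau_k,\tau_k+\delta])\big)\leq C\sum_k\big(\delta^2+\Lambda(\tau_k)\big)+O_P(\sqrt T).
\]
By \eqref{eq:Lambda}, this is at most $C(\delta^2+\delta)T$ with high probability.

\subsection{Lemmas for repeated measurements}

Let $E_{w,\lambda}$ be the expectation given $(W,\lambda_0)=(w,\lambda)$. The corresponding density of the orders is
\begin{equation}
L_\lambda(\omega)=\prod_{j\leq n}\lambda(t_j)S(t_j)r^{i_j}(t_j)\ \exp\Big(-\int_0^1\lambda S\,dt\Big).
\label{eq:density}
\end{equation}
It lies between $c^{n+1}$ and $C^{n}$, and $\nu(n=m)=|\mathbb I|^m/m!$. So $n$ has all exponential moments, uniformly in the parameters. On $\{n\geq k\}$, the density $p_\lambda(\omega_k)$ of $\omega_k$ is given by the same formula, with the product stopped at $k$ and the integral stopped at $t_k$.

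For $v=(v_1<\cdots<v_l)$, write $\lambda(v)=\prod_j\lambda(v_j)$ and $\mathsf A_v=\mathsf A_{v_1}\cdots\mathsf A_{v_l}$. Put $t_0=0$. Compensating $dN/S$ successively, starting from the last variable, gives on $\{n\geq k\}$
\begin{equation}
E_{w,\lambda}\bigg[\sum_{J\subset\{k+1,\ldots,n\},\,|J|=l}\frac{f(t_J)}{S_J}\,\bigg|\,\omega_k\bigg]=\int_{t_k<v_1<\cdots<v_l<1}f(v)\lambda(v)\,dv.
\label{eq:factorial}
\end{equation}
This holds for every bounded baseline and every $f$ that is bounded or nonnegative. The measure on the right does not depend on $i_k$. Hence $E_{w,\lambda}F_h=0$, and $F_h\perp\mathcal T$.

The first lemma shows that every statistic is the sum of statistics $F_h$ and of a part that is determined by its expectations under all baselines.

\begin{lemma}
\label{lem:expansion}
For a function $F$ of histories, let $c_l^F(w,v)=\mathsf A_vF(\omega_0)$, where $v$ has length $l$.
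\begin{description}
\item[(i)] For every history $\omega$,
\begin{equation}
F(\omega)=\sum_{J\subset\{1,\ldots,n\}}\frac{c^F_{|J|}(w,t_J)}{S_J}+\sum_{k=1}^n\ \sum_{J\subset\{k+1,\ldots,n\}}\frac{\nabla\mathsf A_{t_J}F(\omega_k)}{S_J}.
\label{eq:expansion}
\end{equation}
\item[(ii)] For every $R>0$, $\|F\|_{(R)}:=\sum_lR^l\int|c_l^F|\,dv\,d\pi\leq C_R\|F\|_{L^2}$.
\item[(iii)] If $F\in L^2$, then $E_{w,\lambda}F=\sum_l\int c_l^F(w,v)\lambda(v)\,dv$ for almost every $w$ and all $\lambda\in\mathcal L$.
\end{description}
\end{lemma}

\begin{proof}
By the definitions, $F(\omega_n)=F(\omega_{n-1})+S(t_n)^{-1}\mathsf A_{t_n}F(\omega_{n-1})+\nabla F(\omega_n)$. Induction on $n$, applied to $F$ and to $\mathsf A_{t_n}F$, gives (i).

Let $\bar S=\sup S$. Expanding each $\mathsf A_{v_j}$ gives
\[
|c_l^F(w,v)|\leq\bar S^l\sum_{J\subset\{1,\ldots,l\}}\ \sum_{i\in\mathbb I^J}\big|F\big(w;(v_j,i_j)_{j\in J}\big)\big|.
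\]
For $|J|=n$, summing over $J$ and integrating the other $l-n$ variables gives a factor $1/(l-n)!$. Hence $\|F\|_{(R)}\leq e^{R\bar S}\int(R\bar S)^n|F|\,d\nu$. The Cauchy--Schwarz inequality and the lower bound on the density give (ii).

If $F$ is bounded, then $|\mathsf A_vF|\leq(2\bar S)^l\|F\|_\infty$. The second sum in \eqref{eq:expansion} is then a countable sum of statistics $F_h$, and the absolute values of all terms in \eqref{eq:expansion} add up to at most $C^{n+1}\|F\|_\infty$. Taking expectations term by term and using \eqref{eq:factorial} gives (iii). For $F\in L^2$, truncate $F$ and use the preceding bounds, at fixed $w$, for dominated convergence.
\end{proof}

We shall use twice the following uniqueness property. Suppose that $\sum_lR^l\|c_l\|_{L^1}<\infty$ for all $R$. Then $\lambda\mapsto\sum_l\int c_l(v)\lambda(v)dv$ is continuous on $\mathcal L$, and \emph{if it vanishes on a dense subset of $\mathcal L$, every $c_l$ vanishes almost everywhere}. Continuity follows from dominated convergence. The series is entire along every line of $L^\infty$, and $\mathcal L$ has an interior point in $L^\infty$. So the series vanishes on $L^\infty$. Its homogeneous parts then vanish, and polarization gives $c_l=0$.

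Next we compute how the $F_h$ respond to a change of $S$. Under the baseline $\lambda$, the history is a Markov process with bounded generator $\lambda(t)\mathsf A_t$. Its transition operators are therefore
\begin{equation}
\mathsf U_{s,t}=\sum_{m\geq0}\int_{s<y_1<\cdots<y_m<t}\lambda(y)\mathsf A_y\,dy.
\label{eq:dyson}
\end{equation}
For $g$ as in the definition of reachability and $t_k<v_1<\cdots<v_l$, define
\begin{align}
V_\lambda(\omega_k;v_1,\ldots,v_j)&=\mathsf U_{t_k,v_1}\mathsf P_{v_1}\mathsf U_{v_1,v_2}\cdots\mathsf P_{v_{j-1}}\mathsf U_{v_{j-1},v_j}\,g_{v_j}(\omega_k),
\\
D_\lambda g(\omega_k,v)&=p_\lambda(\omega_k)\lambda(v)\sum_{j=1}^l\nabla V_\lambda(\omega_k;v_1,\ldots,v_j).
\end{align}
We regard $D_\lambda g$ as one function on the disjoint union over $(k,l)$ of these domains. Put
\[
D_Qg=\int D_\lambda g\,Q(d\lambda\mid w),
\qquad
G_g=E\Big[\int_0^1g_t\,dM_t\,\Big|\,\omega\Big].
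\]

\begin{lemma}
\label{lem:response}
For every $Q$ and $h$, we have $E[F_hG_g]=\int h\,D_Qg\,d\nu\,dv$.
\end{lemma}

\begin{proof}
Fix $(w,\lambda)$, and multiply all intensities by $1+sg_t$, for small $s$. Denote the new objects by a superscript $s$, and leave $F_h$ unchanged. The likelihood ratio is $1+s\int g\,dM+O(s^2C^n)$, so $E_{w,\lambda}[F_h\int g\,dM]$ is the derivative of $E^s_{w,\lambda}F_h$ at $s=0$. In \eqref{eq:factorial}, the density $\lambda(v)$ is now multiplied by
\[
\mathsf U^s_{t_k,v_1}(1+sg_{v_1})\mathsf P_{v_1}\cdots\mathsf U^s_{v_{l-1},v_l}(1+sg_{v_l})\mathsf P_{v_l}1\,(\omega_k)=1+s\sum_{j=1}^lV_\lambda(\omega_k;v_1,\ldots,v_j)+O(s^2).
\]
Here we used $\mathsf U^s1=\mathsf P_v1=1$, and the remainder is uniform. The density $p^s_\lambda(\omega_k)$ depends on $i_k$ only through $r^{i_k}(t_k)$. Hence the constant term contributes zero to $E^s_{w,\lambda}F_h$ for every $s$. For the same reason $\nabla$ is self-adjoint for the weight $p_\lambda$. Move $\nabla$ from $h$ to $V_\lambda$ in the term of order $s$, and integrate with respect to $Q$.
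\end{proof}

The next lemma shows that a perturbation of $S$ missed by all the $F_h$ is missed by every method.

\begin{lemma}
\label{lem:complete}
If $Q$ has full support, then $G_g\in\mathcal T$ if and only if $D_Qg=0$ almost everywhere.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:response}, $D_Qg=0$ means that $G_g$ is orthogonal to every $F_h$. This holds if $G_g\in\mathcal T$.

Conversely, assume this orthogonality, and let $F$ be bounded. We have $|G_g|\leq C2^n$, so we may multiply \eqref{eq:expansion} by $G_g$ and integrate term by term. Only the first sum contributes. Since $2^nL_\lambda\leq CL_{2\lambda}$ by \eqref{eq:density}, Equation \eqref{eq:factorial} with baseline $2\lambda$ gives
\begin{equation}
|E[FG_g]|\leq C\|F\|_{(2\overline\lambda)}.
\label{eq:duality}
\end{equation}
By Lemma \ref{lem:expansion} (ii), both sides are continuous on $L^2$, so \eqref{eq:duality} holds for all $F\in L^2$.

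Now let $F\perp\mathcal T$. Then $E_{w,\lambda}F=0$ for $Q$-almost every $(w,\lambda)$. By full support, Lemma \ref{lem:expansion} (iii) and the uniqueness property, all the $c_l^F$ vanish. By \eqref{eq:duality}, $F\perp G_g$. Thus $G_g\in\mathcal T^{\perp\perp}=\mathcal T$.
\end{proof}

\begin{lemma}
\label{lem:reach}
If $g$ is unreachable, then $D_Qg=0$ almost everywhere for every $Q$. If $g$ is reachable, the functions $D_\lambda g$, $\lambda\in\mathcal L$, span a space of infinite dimension.
\end{lemma}

\begin{proof}
By \eqref{eq:dyson}, $\nabla V_\lambda(\omega_k;v_1,\ldots,v_j)$ is a power series in $\lambda$. Its coefficient at $y=(y_1,\ldots,y_m)$ is obtained by applying to $g_{v_j}$ the time-ordered product of $\mathsf A_{y_1},\ldots,\mathsf A_{y_m}$ and $\mathsf P_{v_1},\ldots,\mathsf P_{v_{j-1}}$, and then $\nabla$. These are exactly the expressions in the definition of reachability, and they are bounded by $C^{m+1}$. The first assertion follows by Fubini's theorem.

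Suppose that $D_\lambda g=0$ almost everywhere for each $\lambda$. By induction on $l$, all the $\nabla V_\lambda$ vanish almost everywhere. The null set can be taken common to a countable dense set of $\lambda$. The uniqueness property then shows that $g$ is unreachable.

So if $g$ is reachable, there are $\lambda$ and $(k,l)$ such that $D_\lambda g$ is nonzero on the corresponding domain, to which we now restrict. Choose $d>0$ and a set $B$ of positive measure on which $|D_\lambda g|\geq d$ and the $k+l$ times are more than $d$ apart. Choose $\lambda'\in\mathcal L$ with $|\lambda'/\lambda-1|\geq d'>0$ everywhere. For an interval $I$, let $\lambda_I$ equal $\lambda'$ on $I$ and $\lambda$ elsewhere.

The function $D_\lambda g$ is the product of the values of $\lambda$ at the $k+l$ times and of a factor that is uniformly bounded and uniformly Lipschitz in $\lambda$ for the $L^1$ distance. Hence
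\[
\|D_{\lambda_I}g-D_\lambda g\|_{L^1}\leq C|I|.
\]
For each integer $m>1/d$, some interval $I$ of length $1/m$ contains $t_1$ on a subset of $B$ of positive measure. On this subset it contains none of the other times, so
\[
\|D_{\lambda_I}g-D_\lambda g\|_{L^\infty}\geq dd'-C/m.
\]
The two norms are therefore not equivalent on the span, which must have infinite dimension.
\end{proof}

By Lemma \ref{lem:reach}, the kernel of the linear map $\mathsf D_Q:u\mapsto D_Qg^u$ contains $\mathcal K$. We define
\begin{equation}
\mathcal Q_0=\{Q\in\mathcal Q:\ker\mathsf D_Q=\mathcal K\}.
\end{equation}

\begin{lemma}
\label{lem:generic}
The set $\mathcal Q_0$ is open and dense in $\mathcal Q$.
\end{lemma}

\begin{proof}
The rank of $\mathsf D_Q$ is the largest size of a nonsingular matrix with entries $\int h_a\,\mathsf D_Qu_b\,d\nu\,dv$. These entries are affine and continuous in $Q$. So the rank is lower semicontinuous, and $\mathcal Q_0$ is open.

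Let $Q_1$ maximize the rank over $\mathcal Q$, and let $\mathsf D_{Q_1}u_1,\ldots,\mathsf D_{Q_1}u_\rho$ be a basis of the range. Take $u\in\ker\mathsf D_{Q_1}$ and $\lambda\in\mathcal L$, and put $Q^s=(1-s)Q_1+s\,\pi\otimes\delta_\lambda$. Then $\mathsf D_{Q^s}u=sD_\lambda g^u$. If $D_\lambda g^u$ were outside the range of $\mathsf D_{Q_1}$, the functions $\mathsf D_{Q^s}u_1,\ldots,\mathsf D_{Q^s}u_\rho,D_\lambda g^u$ would be independent for small $s>0$, which contradicts maximality. So all the $D_\lambda g^u$ lie in a space of dimension $\rho$. By Lemma \ref{lem:reach}, $u\in\mathcal K$. Hence $Q_1\in\mathcal Q_0$.

Finally, let $Q\in\mathcal Q$. Along $(1-s)Q+sQ_1$, a suitable minor of size $\rho$ is a polynomial in $s$ that is nonzero at $s=1$. All but finitely many points of this segment thus belong to $\mathcal Q_0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:dichotomy} and \ref{thm:eff}}
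\label{app:main}

Differentiating \eqref{eq:density} gives $\ell_u=u_\theta\cdot\Delta+G_{g^u}$. Since $\sum_ir^i\partial_\theta\log r^i=0$, the variable $\Delta$ is centered and orthogonal to every $\int g\,dM$, conditionally on $(W,\lambda_0)$. So $\Delta$ is orthogonal to $\mathcal T$ and to every $G_g$, and
\begin{equation}
I_Q[u]=\Gamma_Q[u_\theta]+\mathrm{dist}(G_{g^u},\mathcal T)^2.
\end{equation}
Lemma \ref{lem:complete} and the definition of $\mathcal Q_0$ give Theorem \ref{thm:eff} (i). A nonnegative quadratic form attains its minimum on an affine subspace, so minimizing over $u_\gamma$ gives Theorem \ref{thm:eff} (ii).

\paragraph{Proof of Theorem \ref{thm:dichotomy} (ii).} Let $\mathcal U$ be an open neighborhood of $(\vartheta^*,Q)$. By density, we may assume that $Q$ has full support. Let $u=(0,z)$, with $|z|=1$ and $z\cdot Y$ unreachable. By Lemmas \ref{lem:complete} and \ref{lem:reach}, $\ell_u\in\mathcal T$. Given $R>0$, choose a bounded $b$ with $\|\ell_u-E[b\mid\omega]\|_{L^2}\leq1/(2R)$. Since $E[\ell_u\mid W]=0$, we may assume that $E[b\mid W]=0$.

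For small $s$, the pair $(\vartheta^*+su,(1-sb)Q)$ belongs to $\mathcal U$. Its likelihood ratio for one day with respect to $(\vartheta^*,Q)$ is
\[
1+s\big(\ell_u-E[b\mid\omega]\big)+O(s^2C^n).
\]
Take $s=R/\sqrt T$. The chi-square divergence is at most $(1/4+o(1))/T$ for one day, hence at most $e^{1/4}-1+o(1)$ for $T$ days. The total variation distance is eventually less than $1/2$. Under one of the two laws, any estimator then has an error of at least $s/2$ with probability at least $1/4$. The quantity in \eqref{eq:estimable} is thus at least $R^2/16$, and $R$ is arbitrary.

\paragraph{Proof of Theorem \ref{thm:dichotomy} (i).} Let $Q\in\mathcal Q_0$. By Lemma \ref{lem:response}, there are finitely many $h$ such that $u\mapsto(E[F_hG_{g^u}])_h$ has kernel $\mathcal K$. Let $\Phi(\vartheta)$ be the vector formed by $\Delta(\theta)$ and these $F_h(\cdot,\vartheta)$. Discard redundant $F_h$, so that the components of $\Phi(\vartheta^*)$ are linearly independent in $L^2$ and have the same span. Let $\Pi$ be the orthogonal projection on this span. Then
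\begin{equation}
\|\Pi\ell_u\|^2=\Gamma_Q[u_\theta]+\|\Pi G_{g^u}\|^2,
\label{eq:gmm}
\end{equation}
and the last term vanishes exactly on $\mathcal K$. If \eqref{eq:gmm} vanishes, then $u_\theta=0$ by [C2], and $u_\gamma\cdot Y$ is unreachable, so $u=0$.

Put $m(\vartheta';\vartheta,Q')=E_{\vartheta,Q'}\Phi(\vartheta')$, which is zero when $\vartheta'=\vartheta$. Differentiating this identity gives $E[\partial_u\Phi]=-E[\Phi\ell_u]$, so $\partial_{\vartheta'}m$ is injective at $(\vartheta^*;\vartheta^*,Q)$. Each derivative of $\Phi$ is bounded by a polynomial in $n$, so $\partial_{\vartheta'}m$ is jointly continuous. Hence there is a closed ball $B$ around $\vartheta^*$ such that
\[
|m(\vartheta';\vartheta,Q')|\geq c|\vartheta'-\vartheta|
\]
for all $\vartheta,\vartheta'\in B$ and all $Q'$ near $Q$. Let $\bar\Phi_T$ be the average of $\Phi$ over the $T$ days. Each derivative of $\bar\Phi_T-m$ has second moment $O(1/T)$. Sobolev's inequality gives $E_{\vartheta,Q'}\sup_B|\bar\Phi_T-m|^2\leq C/T$, uniformly in $(\vartheta,Q')$. A minimizer $\tilde\vartheta_T$ of $|\bar\Phi_T|$ on $B$ satisfies $c|\tilde\vartheta_T-\vartheta|\leq2\sup_B|\bar\Phi_T-m|$, which proves \eqref{eq:estimable}.

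\paragraph{Proof of Theorem \ref{thm:eff} (iii).} If $\mathcal K=\{0\}$, the preceding construction applies. Weight the moments by the inverse of their empirical covariance at $\tilde\vartheta_T$. We have checked identification on $B$, smoothness, and the rank conditions. By \cite{Hansen}, the resulting estimator is asymptotically normal with inverse variance $E[\partial\Phi]^\top E[\Phi\Phi^\top]^{-1}E[\partial\Phi]$. This is the matrix of the form \eqref{eq:gmm}. Hence $V^{-1}$ is the matrix of
\[
u_\theta\mapsto\Gamma_Q[u_\theta]+\min_{u_\gamma}\|\Pi G_{g^u}\|^2.
\]
The last term is positive for $u_\theta\neq0$, so $\Gamma_Q^{-1}-V$ is positive definite. \qed

\subsection{Proof of Theorem \ref{thm:hawkes}}

Let $\lambda=\lambda^++\lambda^-$, $D=\lambda^+-\lambda^-=\eta\cdot x$ and $M'=\tilde N^+-\tilde N^-$. Then $d\langle M'\rangle=\lambda\,dt$ and $d\langle M,M'\rangle=D\,dt$. Since $|\chi|\leq\phi$, the resolvents $R=\sum_{j\geq1}\phi^{*j}$ and $R'=\sum_{j\geq1}\chi^{*j}$ belong to $L^1\cap L^\infty$. Solving the equations $\lambda=2\lambda_0+\phi*\lambda+\phi\star M$ and $D=\chi*D+\chi\star M'$ gives
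\begin{equation}
\lambda=\mu+R\star M,\qquad y=\mathsf e*\mu+\mathsf k\star M,\qquad x=\mathsf k'\star M',
\label{eq:resolvent}
\end{equation}
where $\mu=2(\lambda_0+R*\lambda_0)$ is $\mathcal F_0$-measurable, $\mathsf k=\mathsf e+R*\mathsf e$ and $\mathsf k'=\mathsf e+R'*\mathsf e$.

Call a predictable process \emph{tame} if each of its moments is bounded uniformly in time. Call a martingale tame if it equals $\sum_\pm\int H^\pm d\tilde N^\pm$ with tame $H^\pm$. We have $E\lambda(t)=E\mu(t)$. Applying \eqref{eq:novikov} to \eqref{eq:resolvent} for $p=2,4,8,\ldots$ shows that $\lambda$ is tame. By the same inequality, $f\star M_1$ is a tame process whenever $M_1$ is a tame martingale and $f\in L^1\cap L^\infty$. In particular $x$, $y$ and $D$ are tame. The value of a tame martingale at $T$ is $O_P(\sqrt T)$.

\begin{lemma}
\label{lem:bilinear}
Let $M_1,M_2$ be tame martingales, $f_1,f_2\in L^1\cap L^\infty$, and let $b$ be a tame process whose path is $\mathcal F_0$-measurable. Then
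\begin{align}
\int_0^T(f_1\star M_1)\,b\,dt&=O_P(\sqrt T),
\\
\int_0^T(f_1\star M_1)(f_2\star M_2)\,dt&=\langle M_1,M_2\rangle_T\int_0^\infty f_1f_2\,dt+o_P(T).
\end{align}
\end{lemma}

\begin{proof}
The martingales have finite variation, so Fubini's theorem applies pathwise. The first expression equals $\int_0^T\big(\int_s^Tf_1(t-s)b(t)dt\big)dM_1(s)$. The integrand is $\mathcal F_0$-measurable, with moments bounded uniformly in $s$ and $T$. This proves the first claim.

The second expression equals $\iint K_T(s,s')dM_1(s)dM_2(s')$, where $K_T(s,s')=\int_{s\vee s'}^Tf_1(t-s)f_2(t-s')dt$. This kernel is dominated by a bounded integrable function of $s-s'$. By \eqref{eq:novikov}, the regions $s<s'$ and $s>s'$ give martingale integrals whose integrands have uniformly bounded moments, so they are $O_P(\sqrt T)$. The diagonal gives $\int_0^T\big(\int_0^{T-s}f_1f_2\big)d[M_1,M_2]_s$. Replacing the weight by $\int_0^\infty f_1f_2$ costs $o(T)$ in $L^1$. Finally, $[M_1,M_2]-\langle M_1,M_2\rangle$ is a tame martingale.
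\end{proof}

By the lemma,
\[
\int_0^Txx^\top dt=\Big(\int_0^T\lambda\,dt\Big)\int_0^\infty\mathsf k'\mathsf k'^\top dt+o_P(T).
\]
The components of $\mathsf k'$ are linearly independent, because $\mathsf e=\mathsf k'-\chi*\mathsf k'$. Since $\lambda\geq2\lambda_0$, the smallest eigenvalue of $\int_0^Txx^\top dt$ exceeds $cT$ with high probability. Therefore
\[
\hat\eta_T-\eta=\Big(\int_0^Txx^\top dt\Big)^{-1}\int_0^Tx\,dM'=O_P(T^{-1/2}).
\]
As $\eta\neq0$, we also have $\int_0^TD^2dt\geq cT$ with high probability.

Let $Z=\int D\,dM'$. This is a tame martingale, and $d\langle Z,M\rangle=D^2dt$. The difference $\mathsf e\star\hat Z-\mathsf e\star Z$ is a polynomial of degree two in $\hat\eta_T-\eta$, with tame coefficients and no constant term. Hence
\[
\int_0^T|\mathsf e\star\hat Z-\mathsf e\star Z|\,(dN+|y|\,dt)=O_P(\sqrt T).
\]
Using this bound, Equation \eqref{eq:resolvent} and Lemma \ref{lem:bilinear}, we obtain
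\begin{align}
\int_0^T(\mathsf e\star\hat Z)(dN-\beta\cdot y\,dt)&=\int_0^T(\mathsf e\star Z)(dM+2\lambda_0\,dt)+O_P(\sqrt T)=O_P(\sqrt T),
\label{eq:num}
\\
\int_0^T(\mathsf e\star\hat Z)\,y^\top dt&=\Big(\int_0^TD^2dt\Big)\int_0^\infty\mathsf e\,\mathsf k^\top dt+o_P(T).
\label{eq:den}
\end{align}
For $z\neq0$, put $f=z\cdot\mathsf k$. Then $z\cdot\mathsf e=f-\phi*f$, so $f\neq0$. By Young's inequality,
\[
z^\top\Big(\int_0^\infty\mathsf e\,\mathsf k^\top dt\Big)z=\|f\|_2^2-\int_0^\infty(\phi*f)f\,dt\geq(1-\|\phi\|_1)\|f\|_2^2>0.
\]
The matrix in \eqref{eq:den} is thus invertible with high probability, and its inverse is $O_P(1/T)$. Together with \eqref{eq:num}, this gives $\hat\beta_T-\beta=O_P(T^{-1/2})$. \qed

\begin{thebibliography}{99}

\bibitem[Begun et al.(1983)]{BHHW} Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric-nonparametric models. \emph{Annals of Statistics} 11, 432--452.

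\bibitem[Bonhomme(2012)]{Bonhomme} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

\bibitem[Bonhomme et al.(2025)]{BDG} Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

\bibitem[Chamberlain(1992)]{Chamberlain} Chamberlain, G. (1992). Comment: sequential moment restrictions in panel data. \emph{Journal of Business and Economic Statistics} 10, 20--26.

\bibitem[Filimonov and Sornette(2015)]{FS} Filimonov, V. and Sornette, D. (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. \emph{Quantitative Finance} 15, 1293--1314.

\bibitem[Hansen(1982)]{Hansen} Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

\bibitem[Hardiman et al.(2013)]{HBB} Hardiman, S. J., Bercot, N. and Bouchaud, J.-P. (2013). Critical reflexivity in financial markets: a Hawkes process analysis. \emph{European Physical Journal B} 86, 442.

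\bibitem[Jiang et al.(2023)]{JCD} Jiang, Z., Chen, S. and Ding, P. (2023). An instrumental variable method for point processes: generalised Wald estimation based on deconvolution. arXiv:2301.03246.

\bibitem[Jung and Lee(2026)]{JL} Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

\bibitem[Kreiss et al.(2021)]{KMP} Kreiss, A., Mammen, E. and Polonik, W. (2021). Testing for global covariate effects in dynamic interaction event networks. arXiv:2103.14668.

\bibitem[Lallouache and Challet(2016)]{LC} Lallouache, M. and Challet, D. (2016). The limits of statistical significance of Hawkes processes fitted to financial data. \emph{Quantitative Finance} 16, 1--11.

\bibitem[Lembo et al.(2024)]{LJVW} Lembo, M., Juozaitien\.e, R., Vinciotti, V. and Wit, E. C. (2024). Relational event models with global covariates. arXiv:2406.09055.

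\bibitem[Marinelli and R\"ockner(2014)]{MR} Marinelli, C. and R\"ockner, M. (2014). On maximal inequalities for purely discontinuous martingales in infinite dimensions. \emph{S\'eminaire de Probabilit\'es XLVI}, 293--315.

\bibitem[Mogensen(2022)]{Mogensen} Mogensen, S. W. (2022). Instrumental processes using integrated covariances. arXiv:2211.00740.

\bibitem[Muni Toke and Yoshida(2020)]{MTY} Muni Toke, I. and Yoshida, N. (2020). Analyzing order flows in limit order books with ratios of Cox-type intensities. \emph{Quantitative Finance} 20, 81--98. arXiv:1805.06682.

\bibitem[Muni Toke and Yoshida(2022)]{MTY2} Muni Toke, I. and Yoshida, N. (2022). Marked point processes and intensity ratios for limit order book modeling. \emph{Japanese Journal of Statistics and Data Science} 5, 1--39.

\bibitem[Petrillo(2026)]{Petrillo} Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

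\bibitem[Robins(1994)]{Robins} Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics -- Theory and Methods} 23, 2379--2412.

\bibitem[Robins et al.(1992)]{RMN} Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.

\bibitem[Robins and Ritov(1997)]{RR} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wheatley et al.(2019)]{WWS} Wheatley, S., Wehrli, A. and Sornette, D. (2019). The endo--exo problem in high frequency financial price fluctuations and rejecting criticality. \emph{Quantitative Finance} 19, 1165--1178.

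\bibitem[Wooldridge(1997)]{Wooldridge} Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. \emph{Econometric Theory} 13, 667--678.

\end{thebibliography}

\end{document}
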